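\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\Poi}{\operatorname{Poisson}}

\title{A Shift Identity for Control Variate-based Stochastic Sampling from the Probability Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Barile and Nemeth, which determines the moment-generating function of the control variate-based stochastic Cox--Ingersoll--Ross process. Existing derivations of such formulas either compose a sequence of linear fractional maps or use the theory of squared Bessel processes. We avoid both. Once the states are rescaled and the transform is written in the reciprocal of its argument, a step of the sampler subtracts a constant from that argument and contributes one factor. This identity takes one line to prove, and the theorem is read off from it. The proof also gives the exact range on which the moment-generating function is finite, and it covers the alternative parametrization and varying stepsizes without change. As a by-product, we obtain the non-asymptotic mean and variance, including a term that is missing from the original variance formula.
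\end{abstract}

\section{Introduction}

Many Bayesian models, such as latent Dirichlet allocation \citep{Blei}, have unknown parameters that take values in the simplex
\begin{align*}
\Delta_K=\Big\{\omega\in[0,\infty)^K:\ \omega_1+\cdots+\omega_K=1\Big\}.
\end{align*}
For large datasets, such parameters can be sampled by algorithms that use one minibatch of data per iteration. \citet{PT} adapted the stochastic gradient Langevin dynamics of \citet{WT} to this purpose. \citet{Baker} removed the discretization error by updating unnormalized coordinates with the exact transitions of the Cox--Ingersoll--Ross process \citep{CIR}, and \citet{BN} added control variates to reduce the minibatch noise. The main theorem of \citet{BN} is a product formula for the moment-generating function of their sampler after $M$ steps.

Two routes to formulas of this kind are available. The first iterates the transform of the non-central chi-squared distribution, which leads to nested linear fractional maps whose closed form must then be established. \citet[Lemmas A.1 and A.2]{Baker} do this with two inductions in the case where all the maps coincide. With control variates the map changes at every step, and \citet{BN} state the closed forms without deriving them. \citet[Lemma 3.2]{Hopfner} carries out the corresponding calculation for a diffusion with time-dependent coefficients. The second route goes through squared Bessel processes of time-varying dimension. \citet[Corollary 1.2 and Remark 3.8]{FG} combine a formula of Carmona for these processes with a computation for squared Brownian motion. Their product formula is, after a change of scale and time, the formula of \citet{BN} for non-positive arguments.

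In this paper, we prove the theorem from the generating functions of the gamma and Poisson distributions alone. Like \citet{BN}, we condition on one step at a time, but we do so in coordinates where there is no closed form to guess or verify. The ingredients are classical. The Poisson--gamma form of the transition underlies the autoregressive gamma process \citep{GJ}. Our rescaling is a discrete version of the one that relates Cox--Ingersoll--Ross and squared Bessel processes \citep[e.g.][]{Shirakawa}. Passing to reciprocals is a standard device for linear fractional branching processes \citep{Agresti,Alsmeyer}. Our contribution is to make these changes before any transform is computed, which reduces the theorem to a single identity.

\section{Stochastic Cox--Ingersoll--Ross Process}

The transitions of the Cox--Ingersoll--Ross process are scaled non-central chi-squared distributions. For real degrees of freedom $\nu>0$ and non-centrality $\mu\ge0$, we use the usual definition of $\chi^2(\nu,\mu)$ as a mixture \citep[Chapter 29]{JKB}. It is the law of $2G$, where
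\begin{align}\label{eq:def}
J\sim\Poi(\mu/2),\qquad G\mid J\sim\Gam(\nu/2+J,1).
\end{align}
The only other distributional facts we need are that, for $G\sim\Gam(k,1)$ and $J\sim\Poi(\lambda)$,
\begin{align}\label{eq:gf}
\E\big[e^{vG}\big]=(1-v)^{-k}\quad(v<1),\qquad\qquad \E\big[x^{J}\big]=e^{\lambda(x-1)}\quad(x>0).
\end{align}

\subsection{Control variate-based algorithm}

A Dirichlet vector is obtained by normalizing independent gamma variables, so we consider one coordinate. Its target is $\Gam(a,1)$, where $a=\alpha+\sum_{i=1}^N z_i\neq1$, with prior parameter $\alpha>0$ and data $z_i\in\{0,1\}$. Step $m$ uses a minibatch $\mathcal S_m\subset\{1,\ldots,N\}$ of size $n$, drawn without reference to the states of the chain, to form
\begin{align*}
\hat a_m=\alpha+\frac Nn\sum_{i\in\mathcal S_m}z_i,\qquad \hat b_m=\frac{\hat a_m-1}{a-1}.
\end{align*}
Given a stepsize $h>0$ and a starting point $\hat\theta_0=\theta_0\ge0$, the sampler of \citet{BN} is
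\begin{align}\label{eq:trans}
\hat\theta_m\mid\hat\theta_{m-1}\sim\frac{c_m}{2}\,\chi^2\!\left(2\hat a_m,\ \frac{2e^{-h}\hat\theta_{m-1}}{c_m}\right),\qquad c_m=\frac{1-e^{-h}}{\hat b_m}.
\end{align}
As in their theorem, the index $m$ refers to the minibatch that produces $\hat\theta_m$. The update is defined only when $\hat b_m>0$, which we assume. A parametrization without this restriction is treated in Appendix~\ref{app:2} of the Supplementary Material.

\subsection{Theoretical analysis}\label{sec:theory}

Fix $M\ge1$ and write $\mathcal B_M=(\mathcal S_1,\ldots,\mathcal S_M)$. Define positive weights and their tail sums by
\begin{align*}
w_m=e^{-(M-m)h}c_m,\qquad T_m=w_{m+1}+\cdots+w_M,
\end{align*}
so that $T_0>T_1>\cdots>T_M=0$.

\begin{theorem}[\citealp{BN}, Theorem 1]\label{thm:main}
For the process \eqref{eq:trans} and every real $s<1/T_0$,
\begin{align}\label{eq:mgf}
\mathcal M_{\hat\theta_M}(s):=\E\big[e^{s\hat\theta_M}\mid\mathcal B_M\big]
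=\exp\left\{\frac{\theta_0\,s\,e^{-Mh}}{1-sT_0}\right\}\prod_{m=1}^M\left(\frac{1-sT_m}{1-sT_{m-1}}\right)^{\hat a_m}.
\end{align}
\end{theorem}

This is the original formula in lighter notation. The function $D^R(s)$ of \citet{BN} equals $1-sT_{M-R}$, and their index $\binom{M-m+1}{M-m}$ equals $M-m+1$. Hence the exponent in \eqref{eq:mgf} is their $\theta_0r^{(1:M)}(s)$, the factors with $m<M$ are their $C^{(m:M)}(s)$, and the last factor is their $C_M(s)$. The conditioning on the minibatches and the range of $s$ are implicit in the original statement. Remark~\ref{rem:range} shows that our range is the largest possible.

The proof is given in Appendix~\ref{app:1} of the Supplementary Material. It shows that undoing step $m$ lowers the reciprocal argument $1/s$ by $w_m$, which explains why the formula involves only the sums $T_m$. The first two moments follow by expanding \eqref{eq:mgf} at $s=0$.

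\begin{corollary}\label{cor:moments}
Suppose that the minibatches are independent and identically distributed, and let $(\hat a,\hat b)$ have the law of $(\hat a_1,\hat b_1)$. Then
\begin{align}
\E\big[\hat\theta_M\big]&=\theta_0e^{-Mh}+(1-e^{-Mh})\,\E\big[\hat a/\hat b\big],\label{eq:mean}\\
\Var\big[\hat\theta_M\big]&=2\,\E\big[1/\hat b\big]\Big\{\theta_0\,\mathcal C_1+\mathcal C_3\,\E\big[\hat a/\hat b\big]\Big\}
+\mathcal C_2\,\E\big[\hat a/\hat b^2\big]+\mathcal C_2\,\Var\big[\hat a/\hat b\big],\label{eq:var}
\end{align}
where
\begin{align*}
\mathcal C_1=e^{-Mh}(1-e^{-Mh}),\qquad
\mathcal C_2=(1-e^{-2Mh})\frac{1-e^{-h}}{1+e^{-h}},\qquad
\mathcal C_3=\frac{(1-e^{-Mh})^2-\mathcal C_2}{2}.
\end{align*}
\end{corollary}

The mean and the three constants agree with Corollary 1.1 of \citet{BN}, but the last term of \eqref{eq:var} does not appear there. Their calculation evaluates $\E[\Var[\hat\theta_M\mid\mathcal B_M]]$ and omits the variance of the conditional mean. Since $\hat a/\hat b=a-1+1/\hat b$, the omitted term is positive unless $\hat a$ is constant. As a check, replacing $\hat b$ by $1$ turns \eqref{eq:var} into the variance found by \citet[Corollary 4.2]{Baker}, where this term accounts for all of the inflation due to subsampling.

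\begin{thebibliography}{99}

\bibitem[Agresti(1975)]{Agresti}
A.~Agresti. On the extinction times of varying and random environment branching processes. \emph{Journal of Applied Probability}, 12:39--46, 1975.

\bibitem[Alsmeyer(2021)]{Alsmeyer}
G.~Alsmeyer. Linear fractional Galton--Watson processes in random environment and perpetuities. arXiv:2109.15007, 2021.

\bibitem[Baker et~al.(2018)]{Baker}
J.~Baker, P.~Fearnhead, E.~B. Fox, and C.~Nemeth. Large-scale stochastic sampling from the probability simplex. In \emph{Advances in Neural Information Processing Systems}, volume 31, 2018. arXiv:1806.07137.

\bibitem[Barile and Nemeth(2024)]{BN}
F.~Barile and C.~Nemeth. Control variate-based stochastic sampling from the probability simplex. arXiv:2410.00845, 2024.

\bibitem[Blei et~al.(2003)]{Blei}
D.~M. Blei, A.~Y. Ng, and M.~I. Jordan. Latent Dirichlet allocation. \emph{Journal of Machine Learning Research}, 3:993--1022, 2003.

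\bibitem[Cox et~al.(1985)]{CIR}
J.~C. Cox, J.~E. Ingersoll, and S.~A. Ross. A theory of the term structure of interest rates. \emph{Econometrica}, 53:385--407, 1985.

\bibitem[Faraud and Goutte(2012)]{FG}
G.~Faraud and S.~Goutte. Bessel bridges decomposition with varying dimension. Applications to finance. arXiv:1205.0711, 2012.

\bibitem[Gouri\'eroux and Jasiak(2006)]{GJ}
C.~Gouri\'eroux and J.~Jasiak. Autoregressive gamma processes. \emph{Journal of Forecasting}, 25:129--152, 2006.

\bibitem[H\"opfner(2009)]{Hopfner}
R.~H\"opfner. A time inhomogeneous Cox--Ingersoll--Ross diffusion with jumps. arXiv:0906.1856, 2009.

\bibitem[Johnson et~al.(1995)]{JKB}
N.~L. Johnson, S.~Kotz, and N.~Balakrishnan. \emph{Continuous Univariate Distributions}, volume 2. Wiley, 2nd edition, 1995.

\bibitem[Patterson and Teh(2013)]{PT}
S.~Patterson and Y.~W. Teh. Stochastic gradient Riemannian Langevin dynamics on the probability simplex. In \emph{Advances in Neural Information Processing Systems}, volume 26, 2013.

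\bibitem[Shirakawa(2002)]{Shirakawa}
H.~Shirakawa. Squared Bessel processes and their applications to the square root interest rate model. \emph{Asia-Pacific Financial Markets}, 9:169--190, 2002.

\bibitem[Welling and Teh(2011)]{WT}
M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{International Conference on Machine Learning}, 2011.

\end{thebibliography}

\clearpage

\begin{center}
{\Large\bf Supplementary Material for ``A Shift Identity for Control Variate-based Stochastic Sampling from the Probability Simplex''}
\end{center}

Appendix~\ref{app:1} proves the results of Section~\ref{sec:theory}. Appendix~\ref{app:2} applies the same argument to the alternative parametrization and to varying stepsizes.

\appendix

\section{Appendix 1}\label{app:1}

\subsection*{Proofs of theoretical results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\mathcal B_M$ throughout, and put $Y_m=e^{-(M-m)h}\hat\theta_m$. By \eqref{eq:def}, the update \eqref{eq:trans} draws $J_m\sim\Poi(Y_{m-1}/w_m)$ and then $Y_m/w_m\sim\Gam(\hat a_m+J_m,1)$. For real $u\notin[0,w_m]$ we have $w_m/u<1$, so the two formulas in \eqref{eq:gf}, used in turn, give the shift identity
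\begin{align}\label{eq:shift}
\E\big[e^{Y_m/u}\big]
=\E\left[\Big(\frac{u}{u-w_m}\Big)^{\hat a_m+J_m}\right]
=\Big(\frac{u}{u-w_m}\Big)^{\hat a_m}\,\E\big[e^{Y_{m-1}/(u-w_m)}\big].
\end{align}
The case $s=0$ is trivial. Otherwise $1/s\notin[0,T_0]$, so $u=1/s-T_m$ lies outside $[0,w_m]$, and $u-w_m=1/s-T_{m-1}$. Using \eqref{eq:shift} with this $u$ for $m=M,\ldots,1$ yields
\begin{align*}
\E\big[e^{sY_M}\big]=e^{Y_0/(1/s-T_0)}\prod_{m=1}^M\left(\frac{1/s-T_m}{1/s-T_{m-1}}\right)^{\hat a_m}.
\end{align*}
Since $Y_M=\hat\theta_M$ and $Y_0=e^{-Mh}\theta_0$, this is \eqref{eq:mgf}.
\end{proof}

\begin{remark}\label{rem:range}
For $0<s<1/T_0$, every factor in \eqref{eq:mgf} is at least $1$. The factor with $m=1$ tends to infinity as $s\uparrow1/T_0$, because $T_1<T_0$ and $\hat a_1>0$. As $\hat\theta_M\ge0$, the function $\mathcal M_{\hat\theta_M}$ is non-decreasing, so it is infinite for all $s\ge1/T_0$.
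\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
The coefficients of $s$ and $s^2/2$ in the logarithm of \eqref{eq:mgf} are
\begin{align*}
\E\big[\hat\theta_M\mid\mathcal B_M\big]&=\theta_0e^{-Mh}+\sum_{m}\hat a_mw_m,\\
\Var\big[\hat\theta_M\mid\mathcal B_M\big]&=2\theta_0e^{-Mh}T_0+\sum_{m}\hat a_m\big(T_{m-1}^2-T_m^2\big)\\
&=2\theta_0e^{-Mh}\sum_m w_m+2\sum_{m<j}\hat a_mw_mw_j+\sum_m\hat a_mw_m^2 .
\end{align*}
These quantities take finitely many values, so all their moments exist. Write $w_m=p_m/\hat b_m$ with $p_m=(1-e^{-h})e^{-(M-m)h}$. Summing geometric series gives $\sum_mp_m=1-e^{-Mh}$ and $\sum_mp_m^2=\mathcal C_2$, and hence $\sum_{m<j}p_mp_j=\mathcal C_3$.

The pairs $(\hat a_m,\hat b_m)$ are independent and identically distributed. Therefore the conditional mean has expectation \eqref{eq:mean} and variance $\mathcal C_2\Var[\hat a/\hat b]$, while the conditional variance has expectation
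\begin{align*}
2\theta_0\,\mathcal C_1\,\E\big[1/\hat b\big]+2\,\mathcal C_3\,\E\big[\hat a/\hat b\big]\,\E\big[1/\hat b\big]+\mathcal C_2\,\E\big[\hat a/\hat b^2\big].
\end{align*}
The law of total variance gives \eqref{eq:var}.
\end{proof}

\section{Appendix 2}\label{app:2}

\subsection*{Alternative parametrization}

The proof of Theorem~\ref{thm:main} does not depend on the form of $c_m$, nor on the factor $e^{-h}$ being the same at every step. Consider any chain started at $\theta_0\ge0$ with transitions
\begin{align}\label{eq:general}
\hat\theta_m\mid\hat\theta_{m-1}\sim\frac{c_m}{2}\,\chi^2\!\left(2\hat a_m,\ \frac{2\rho_m\hat\theta_{m-1}}{c_m}\right),
\end{align}
where $\hat a_m,c_m,\rho_m>0$ are determined by $\mathcal B_M$.

\begin{theorem}\label{thm:general}
For the process \eqref{eq:general}, put $q_m=\rho_{m+1}\cdots\rho_M$ with $q_M=1$, and redefine $w_m=q_mc_m$ and $T_m=w_{m+1}+\cdots+w_M$. Then
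\begin{align*}
\E\big[e^{s\hat\theta_M}\mid\mathcal B_M\big]
=\exp\left\{\frac{\theta_0\,s\,q_0}{1-sT_0}\right\}\prod_{m=1}^M\left(\frac{1-sT_m}{1-sT_{m-1}}\right)^{\hat a_m}
\end{align*}
for $s<1/T_0$, and the expectation is infinite for $s\ge1/T_0$.
\end{theorem}

The alternative parametrization of \citet{BN} is the case
\begin{align*}
\rho_m=e^{-h\hat b_m},\qquad c_m=\frac{1-e^{-h\hat b_m}}{\hat b_m},
\end{align*}
with $c_m=h$ when $\hat b_m=0$. Here $c_m>0$ whatever the sign of $\hat b_m$, and we recover their Theorem 2, whose bracketed sums are $T_{m-1}$ and $T_m$. Taking $\rho_m=e^{-h}$ and $c_m=1-e^{-h}$ gives Theorem 4.1 of \citet{Baker}, with the minibatches numbered in reverse order. Taking $\rho_m=e^{-h_m}$ and $c_m=(1-e^{-h_m})/\hat b_m$ with $\hat b_m>0$ covers any deterministic sequence of stepsizes $h_m>0$, including the decreasing schemes used in the experiments of both papers.

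\begin{proof}[Proof of Theorem~\ref{thm:general}]
Condition on $\mathcal B_M$ and put $Y_m=q_m\hat\theta_m$. Then $\hat\theta_m/c_m=Y_m/w_m$ and $\rho_m\hat\theta_{m-1}/c_m=Y_{m-1}/w_m$. Thus \eqref{eq:general} again draws $J_m\sim\Poi(Y_{m-1}/w_m)$ and then $Y_m/w_m\sim\Gam(\hat a_m+J_m,1)$. The proof of Theorem~\ref{thm:main} and Remark~\ref{rem:range} now apply word for word, with $Y_0=q_0\theta_0$.
\end{proof}

\end{document}
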